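# Finite-time invasion of arbitrarily large habitats in a reaction-diffusion SIR model with ABC fractional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an infection that starts in a corner of a cube of side $L$ needs to cover the cube, in the reaction-diffusion SIR model with ABC time derivative of order $\alpha\in(0,1)$. The model is taken in integral form, with equal diffusion coefficients, a uniform background population and spatially uniform vaccination. The birth and recovery rates obey a bound that holds whenever they are at most $1$. The answer depends on a critical density of susceptibles that has no counterpart for $\alpha=1$. If the disease-free density starts below this value and first reaches it, with nonzero slope, at a time $T_*$, then the covering time stays bounded as $L\to\infty$. It equals $T_*-(C+o(1))L^{-2\alpha/(2-\alpha)}$, and we compute both $C$ and the self-similar profile behind the front. If the density starts above the critical value, the whole habitat is infected at once. For a stationary population between the usual epidemic threshold and the critical density, the covering time is asymptotically linear in $L$, with an explicit speed.

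## 1. Introduction

Fractional time derivatives are a common way of giving memory to an epidemic model. The Atangana–Baleanu derivative in the Caputo sense (ABC) [2] is often chosen because its kernel is bounded. In [16], Sidi Ammi, Tahiri and Torres study optimal vaccination for a reaction-diffusion SIR system with this derivative. Their simulations place a few infected individuals in a corner of a square. The infection covers the square in 20 days when $\alpha=1$, and is reported to take longer when $\alpha=0.95$ or $\alpha=0.9$. This suggests a question: how does the covering time depend on the order $\alpha$ and on the size of the habitat?

For integer-order models, and for the integral equations of Diekmann [5] and Thieme [17], an epidemic travels at a finite asymptotic speed. For the Caputo derivative, Dipierro et al. [7] study invasion in a linear equation, and Ishii [13] constructs asymptotic traveling waves of the Fisher–KPP equation. Fronts can accelerate when the dispersal or the initial datum has a heavy tail [4, 9, 12], but in those works they are at a finite distance at every finite time. For bounded memory kernels, Diethelm et al. [6] show that the initial data must satisfy a compatibility condition, without which the solution of the integral equation jumps at $t=0$. We know of no published theorem on propagation in the ABC model.

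In this work we show that a bounded kernel can send a front to infinity in finite time, although the diffusion is local, the reaction is polynomial and the initial infection has compact support. Let $\kappa$ be the value of the ABC kernel at zero, and let $\bar S(t)$ be the density of susceptibles in the absence of disease. With $\beta$, $d$, $r$ the infection, death and recovery rates, the decisive quantity is
$$a(t)=\kappa+d+r-\beta\bar S(t).$$
Assume equal diffusion coefficients and hypotheses (H1)–(H3) of Section 3. Suppose that $a$ starts positive and that its first zero $T_*$ is simple. Our main result, Theorem 6.1, states that far from the initial infection and for $t$ near $T_*$,
$$I(t,x)\approx A_*\Big(t-T_*+(K/|x|)^{2\alpha/(2-\alpha)}\Big)_+^{\alpha},$$
uniformly in the size of the habitat. The constants $A_*$ and $K$ are explicit and do not depend on the initial infection. We also prove that, for the uncontrolled data of [16] with $\alpha=0.95$, more than half of the population is infected at every point immediately after $t=0$.

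The proofs use several known ideas. Compactly supported moving subsolutions are classical [5, 17], and Theorem 7.3 is a result of that type. Our front is the integral of a frozen-time speed, as in the Fisher–KPP equation with increasing diffusivity [14]. Behind the front, the solution follows a nontrivial solution of a homogeneous Abel equation, of the kind studied in [11]. The closest analogue that we know of for instantaneous invasion is the heat equation with a non-Lipschitz source [1].

Section 2 collects facts about the kernel and constructs a subsolution. The model is stated in Section 3 and solved in Section 4. Section 5 contains local estimates that replace the comparison principle, which the SIR system lacks. The main theorem is proved in Section 6, and other regimes are treated in Section 7. Section 8 returns to the data of [16], and Section 9 concludes.

## 2. Preliminary results

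Fix $\alpha\in(0,1)$ and let $E_\alpha$ be the Mittag–Leffler function. With the normalization $B(\alpha)=1-\alpha+\alpha/\Gamma(\alpha)$ of [16], put
$$\kappa=\frac{B(\alpha)}{1-\alpha}>1,\qquad \gamma=\frac{\alpha}{1-\alpha},\qquad E(t)=E_\alpha(-\gamma t^\alpha),\qquad k=-E'.$$
The following facts are standard [10]. The kernel $k$ is positive and decreasing, and $\int_0^\infty k=1$. Its Laplace transform is $\hat k(s)=\gamma/(s^\alpha+\gamma)$, and $t^{1+\alpha}k(t)$ has a positive limit at infinity. Moreover,
$$k(t)\le \frac{\gamma\, t^{\alpha-1}}{\Gamma(\alpha)}\quad(t>0),\qquad k(t)\sim\frac{\gamma\, t^{\alpha-1}}{\Gamma(\alpha)}\quad(t\to0).\tag{2.1}$$
We write $*$ for convolution on $(0,t)$, and $J^\alpha$ for convolution with $t^{\alpha-1}/\Gamma(\alpha)$.

**Definition 2.1.** The ABC derivative of a continuous function $g$ with initial datum $g_0$ is
$$D^\alpha g=\kappa\,(g-g_0E-k*g).$$

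**Remark 1.** If $g$ is absolutely continuous and $g(0)=g_0$, integration by parts gives the usual formula $D^\alpha g=\kappa E*g'$ of [2]. In general, $D^\alpha g=f$ is equivalent to the Atangana–Baleanu integral equation $g=g_0+\kappa^{-1}(f+\gamma J^\alpha f)$. Thus $g(0)\ne g_0$ unless $f(0)=0$. This jump cannot be avoided [6], and it is present in the solution formula from [8] that is used in [16, Section 4].

**Lemma 2.2.** *Let $\lambda_0,a_0,c>0$, and let $\chi\ge0$ be locally integrable on $[0,\infty)$. Suppose that*
$$\lambda_0\xi^2-a_0+\int_0^\infty\chi(s)e^{-c\xi s}\,ds\in(0,\infty]\quad\text{for all }\xi\in\mathbb R.$$
*Then there are $M,\varepsilon>0$ and $\eta\in(0,1)$ such that $\psi(x)=(e^{-\varepsilon|x|^2}-\eta)_+$ satisfies, for every unit vector $\mathbf e\in\mathbb R^n$,*
$$\mathcal A\psi:=\lambda_0\Delta\psi-a_0\psi+\int_0^M\chi(s)\psi(\cdot+cs\mathbf e)\,ds\ge\eta\quad\text{on }\{\psi>0\}.$$

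*Proof.* By monotone convergence and compactness of $\{\lambda_0\xi^2\le a_0+1\}$, the hypothesis remains true with the integral cut at some $M$. For $\phi=e^{-\varepsilon|x|^2}$ and $\xi=2\varepsilon x\cdot\mathbf e$,
$$\frac{\mathcal A\phi}{\phi}=\lambda_0(4\varepsilon^2|x|^2-2n\varepsilon)-a_0+\int_0^M\chi(s)e^{-c\xi s-\varepsilon c^2s^2}ds.$$
Since $4\varepsilon^2|x|^2\ge\xi^2$, this is positive everywhere when $\varepsilon$ is small. It also tends to infinity with $|x|$.

Put $\chi_1=\int_0^M\chi$. Outside a large ball, $\mathcal A\phi\ge(\chi_1+1)\phi$. Inside it, $\mathcal A\phi\ge(\chi_1+1)\eta$ if $\eta$ is small. Hence $\mathcal A\psi\ge\mathcal A\phi-\eta\chi_1\ge\eta$ on $\{\phi>\eta\}$. ∎

## 3. Model formulation

Let $\Omega_L=(0,L)^n$, with $n\ge1$ and $L\ge1$. We consider the system of [16] with equal diffusion coefficients, as in the simulations there:
$$\begin{aligned}
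D^\alpha S&=\lambda\Delta S+\mu N-\beta SI-(d+u)S,\\
D^\alpha I&=\lambda\Delta I+\beta SI-(d+r)I,\\
D^\alpha R&=\lambda\Delta R+rI-dR+uS.
\end{aligned}\tag{3.1}$$
Here $N=S+I+R$, the constants $\lambda,\mu,\beta,d,r$ are positive, and the boundary conditions are of homogeneous Neumann type. We assume the following throughout.

- **(H1)** The vaccination rate $u=u(t)\in[0,1]$ is continuous.
- **(H2)** The initial data are $(S^0-I_0,\,I_0,\,R^0)$, with constants $S^0>0$ and $R^0\ge0$. The function $I_0\in L^\infty$ is nonzero, independent of $L$, supported in $[0,1]^n$, and satisfies $0\le I_0\le S^0$.
- **(H3)** $\mu<\kappa+d$ and $r<\kappa+d$.

Since $\kappa>1$, (H3) holds for every $\alpha$ if $\mu,r\le1$.

We extend all functions by even reflection to $2L$-periodic functions on $\mathbb R^n$. We write $\langle x\rangle=\operatorname{dist}(x,2L\mathbb Z^n)$, so that $\langle x\rangle=|x|$ on $\overline\Omega_L$. A *solution* is a nonnegative triple that satisfies (3.1) for all $t\ge0$ and is continuous in $t$ with values in periodic $W^{2,q}$ for all $q<\infty$.

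The disease-free densities solve
$$D^\alpha\bar N=(\mu-d)\bar N,\qquad D^\alpha\bar S=\mu\bar N-(d+u)\bar S,$$
with data $S^0+R^0$ and $S^0$. These are linear Volterra equations of the second kind, and their solutions are continuous and positive. We set
$$m_1(t)=\kappa+d+u(t),\qquad m_2=\kappa+d+r,\qquad a=m_2-\beta\bar S,\qquad\sigma=\bar S-S,$$
and $G_i=(m_i-\lambda\Delta)^{-1}$. The *covering time* is
$$T_L=\inf\Big\{t\ge0:\ \min_{\overline\Omega_L}I(t,\cdot)\ge L^{-2}\Big\}.$$
For $n=2$, the level $L^{-2}$ is the density of one individual spread over the habitat. Unless stated otherwise, constants $C$ do not depend on $L$.

## 4. Existence of solution

For $\xi>0$ define
$$W_\xi(x)=\sum_{j\in\mathbb Z^n}e^{-\xi g_j(x)},\qquad g_j(x)=\sqrt{1+|x-2Lj|^2}.$$
Each $g_j$ is convex with $|\nabla g_j|\le1$. On $\overline\Omega_L$ we have $|x-2Lj|-|x|\ge2L(|j|-\sqrt n)_+$. Therefore
$$\Delta W_\xi\le\xi^2W_\xi,\qquad e^{-\xi}e^{-\xi\langle x\rangle}\le W_\xi\le C(1+\xi^{-n})e^{-\xi\langle x\rangle}.\tag{4.1}$$

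**Lemma 4.1.** *Let $V(t,x)\ge V_0>0$ be bounded, and let $\xi>0$ satisfy $\lambda\xi^2\le V_0/2$. Let $w$ be continuous from $[0,T]$ to periodic $W^{2,q}$, $q>n$, with*
$$(V-\lambda\Delta)w-\kappa k*w\le A_1+A_2e^{-\xi\langle x\rangle},\qquad A_1,A_2\ge0.$$
*Then $w\le C(A_1+A_2e^{-\xi\langle x\rangle})$, with $C=C(T,V_0,\xi)$. In particular, $w\le0$ if $A_1=A_2=0$.*

*Proof.* Choose $\omega$ with $\kappa\hat k(\omega)\le V_0/4$. If $A_1=A_2=0$, the elliptic maximum principle gives $V_0\|w_+\|_\infty\le\kappa k*\|w_+\|_\infty$. Multiplying by $e^{-\omega t}$ and taking the supremum in $t$, we get $w_+=0$. In general, apply this case to $w-4V_0^{-1}e^{\omega t}(A_1+A_2e^\xi W_\xi)$ and use (4.1). ∎

**Theorem 4.2.** *Under (H1)–(H3), problem (3.1) has exactly one solution, and $N=\bar N$.*

*Proof.* Adding the equations and using Lemma 4.1 gives $N=\bar N$. Conversely, suppose that $S,I\ge0$ solve the first two equations with $N=\bar N$. Then $R=\bar N-S-I$ solves the third, and $R\ge0$ by the same lemma. So it suffices to solve, on each interval $[0,T]$,
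$$(m_1-\lambda\Delta)S+\beta SI=h_1,\qquad(m_2-\lambda\Delta)I-\beta SI=h_2,\tag{4.2}$$
where $h_1=\mu\bar N+\kappa(E(S^0-I_0)+k*S)$ and $h_2=\kappa(EI_0+k*I)$. In this proof constants may depend on $L$.

First regard $h_1\ge0$ and $h_2\ge\kappa E(T)I_0$ as given bounded functions of $x$. For continuous $I\ge0$, the first equation determines $S$, with $0\le S\le\|h_1\|_\infty/m_1$. The map
$$I\mapsto G_2(h_2+\beta SI)=G_2(h_1+h_2)-S+(m_2-m_1)G_2S$$
is continuous and compact, and its values lie between $0$ and $C\|h\|_\infty$. Schauder's theorem gives a solution of (4.2). Every nonnegative solution satisfies $I\ge G_2h_2\ge1/C$.

Let $(S',I')$ correspond to data $h'$, and put $z=I-I'$. As in [3], we divide the second equations by $I$ and $I'$ and subtract:
$$\beta(S-S')+\frac{h_2-h_2'}{I'}=\lambda\Big(\frac{\Delta I'}{I'}-\frac{\Delta I}{I}\Big)+\frac{h_2z}{II'}.$$
Multiply by $|z|z=II'\Phi(I/I')$, where $\Phi(s)=|s-1|(s-1)/s$ is increasing, and integrate over a period. The right side becomes
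$$\lambda\int I'^2\,\Phi'(I/I')\,|\nabla(I/I')|^2+\int \frac{h_2|z|^3}{II'}\ \ge0.$$
On the left side we insert
$$S-S'=G_1(h_1+h_2-h_1'-h_2')-z-(m_2-m_1)G_1z.$$
The norm of $(m_2-m_1)G_1$ on $L^3$ is at most $|r-u|/(\kappa+d+u)$, which is uniformly less than $1$ by (H3). Hölder's inequality now gives
$$\|I-I'\|_3+\|S-S'\|_3\le C\|h-h'\|_3.$$
The solution also depends continuously on $m_1$, since a change of $m_1$ can be moved into $h_1$, whose sign was not used in this estimate.

Now compute $h$ from a given pair $y\in C([0,T];L^3)^2$ and solve (4.2) at each time. For large $A$ and $\omega$, this map preserves the set $\{y\ge0,\ \|y(t)\|_\infty\le Ae^{\omega t}\}$ and is a contraction for the norm $\sup_te^{-\omega t}\|y(t)\|_3$, because $\hat k(\omega)\to0$. This proves existence and uniqueness. Elliptic regularity gives continuity in $W^{2,q}$. ∎

With $F=\beta SI+\kappa EI_0\ge0$, the solution satisfies
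$$(m_1-\lambda\Delta)\sigma-\kappa k*\sigma=F,\qquad(m_2-\lambda\Delta)I-\kappa k*I=F.\tag{4.3}$$
Hence $0\le\sigma\le\bar S$ and $0<I\le\bar N$. The second equation can be written as
$$-\lambda\Delta I+(a+\beta\sigma)I-\kappa k*I=\kappa EI_0.\tag{4.4}$$
Where $\langle x\rangle>\sqrt n$, the right side vanishes and $I$ is $C^2$ in $x$. By Lemma 4.1,
$$I\le Ce^{-\xi\langle x\rangle}\ \text{ on }[0,T],\qquad\text{if }\xi>0\text{ and }\lambda\xi^2\le\tfrac12\min_{[0,T]}a.\tag{4.5}$$
Finally, $I=G_2(F+\kappa k*I)$, and the kernel of $G_2$ on $\mathbb R^n$ is at least $C^{-1}e^{-C|x|}$. Since $k$ decreases, we obtain
$$I(t,x)\ge C^{-1}E(t)\,e^{-C\langle x\rangle},\tag{4.6}$$
$$I(t,x)\ge C^{-1}k(t)\int_0^t\!\!\int_{B_1(x)}I.\tag{4.7}$$

## 5. Local estimates

For a given starting time $t_0\ge0$, write
$$\mathcal Pw=-\lambda\Delta w+(a+\beta\sigma)w-\kappa\int_{t_0}^tk(t-s)w(s)\,ds.$$

**Lemma 5.1.** *Let $U$ be a neighborhood of a point $x$ with $\langle x\rangle>\sqrt n$. Let $w$ be continuous on $[t_0,t]\times U$, with $w(t,x)>0$ and $w(t,\cdot)$ of class $C^2$ near $x$.*

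*(a) If $w/I$ attains its maximum at $(t,x)$, then $\mathcal Pw(t,x)\ge0$.*

*(b) If $w/I$ attains its minimum at $(t,x)$, and this minimum is less than $1$, then $\mathcal Pw(t,x)\le\kappa\sup_{s<t_0}I(s,x)$. The right side is read as $0$ when $t_0=0$.*

*Proof.* Let $Z=(w/I)(t,x)$. The function $w-ZI$ has one sign and vanishes at $(t,x)$. At that point we therefore have $\mathcal Pw\ge Z\mathcal PI$ in case (a), and $\mathcal Pw\le Z\mathcal PI$ in case (b). By (4.4), $\mathcal PI=\kappa\int_0^{t_0}k(t-s)I(s)\,ds$. ∎

Put
$$\Lambda=\kappa\gamma\,\frac{\Gamma(1+\alpha)}{\Gamma(1+2\alpha)}.$$
For $\varrho>0$, the function $f=(\Lambda/\varrho)t^\alpha$ solves $\varrho f^2=\kappa\gamma J^\alpha f$. The next two lemmas compare $I$ with this function. In both, $\mathcal B=B_\ell(x_0)$ is a ball contained in $\{\langle x\rangle>\sqrt n\}$, and $\zeta\ge0$.

**Lemma 5.2.** *Suppose that $I\le\eta$ on $[0,t_0)\times\mathcal B$, with $\eta\ge0$, and that $a+\beta\sigma\ge\varrho I-\zeta$ on $[t_0,t_1]\times\mathcal B$. Then, with $C=C(\varrho)$,*
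$$I(t_1,x_0)\le\frac\Lambda\varrho(t_1-t_0)^\alpha+C\big(\zeta+\sqrt\eta+\ell^{-2}\big).$$

*Proof.* The quotient $\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$ increases strictly with $\alpha$ and equals $2$ at $\alpha=1$. Hence $\Lambda':=2\Lambda-\kappa\gamma/\Gamma(1+\alpha)$ is positive.

We use the barrier $P=\ell^2(\ell^2-|x-x_0|^2)^{-2}$ of Keller–Osserman type [15], which satisfies $\Delta P\le(4n+24)P^2$. For $C$ large, $w_1=C(\zeta+\sqrt\eta+P)$ satisfies
$$\varrho w_1^2>\lambda\Delta w_1+\zeta w_1+\kappa\eta,\qquad\Lambda'w_1\ge\zeta\Lambda/\varrho.$$
Let $w=(\Lambda/\varrho)(t-t_0)^\alpha+w_1$. At points where $I\ge w$, the hypothesis and (2.1) give
$$\mathcal Pw\ge\varrho w_1^2-\lambda\Delta w_1-\zeta w_1+(t-t_0)^\alpha\big(\Lambda'w_1-\zeta\Lambda/\varrho\big)>\kappa\eta.$$
Since $w$ blows up on $\partial\mathcal B$, the quotient $w/I$ attains its minimum on $[t_0,t_1]\times\mathcal B$. By Lemma 5.1(b), this minimum is at least $1$. ∎

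**Lemma 5.3.** *Given $\varrho>0$ and $\varepsilon\in(0,1)$, there are $\delta,C>0$ with the following property. Suppose that $0<t_1-t_0\le\delta$ and $0<\eta\le1/e$, and that $I\ge\eta$ and $a+\beta\sigma\le\varrho I+\zeta$ on $[t_0,t_1]\times\mathcal B$. Then*
$$I(t_1,x_0)\ge(1-\varepsilon)\frac\Lambda\varrho(t_1-t_0)^\alpha-C(\zeta+\ell^{-2})|\log\eta|^{2\alpha}.$$

*Proof.* Let $A=(1-\varepsilon)\Lambda/\varrho$ and $f(s)=As^\alpha e^{-s_0/s}$, with $s_0>0$ to be chosen. Then
$$\frac{J^\alpha f(s)}{f(s)}=\frac{s^\alpha}{\Gamma(\alpha)}\int_0^1(1-z)^{\alpha-1}z^\alpha\exp\Big(-\frac{s_0}s\cdot\frac{1-z}z\Big)dz.$$
We bound this in two ways. Under the probability density proportional to $(1-z)^{\alpha-1}z^\alpha$, the mean of $(1-z)/z$ equals $1$. Jensen's inequality therefore gives $\kappa\gamma J^\alpha f/f\ge\Lambda f/A$. Restricting the integral to $1-z\le\frac12\min(1,s/s_0)$ gives $J^\alpha f/f\ge C^{-1}\min(s,s^2/s_0)^\alpha$.

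Choose $\delta$ so that $A\delta^\alpha\le1$ and $k(t)\ge(1-\varepsilon/2)\gamma t^{\alpha-1}/\Gamma(\alpha)$ on $(0,\delta]$. Adding the two bounds with weights $1-\varepsilon$ and $\varepsilon/2$, we get
$$\kappa\,k*f\ge\big(\varrho f+c_1\min(s,s^2/s_0)^\alpha\big)f\quad\text{on }(0,\delta],$$
where $c_1>0$ does not depend on $s_0$.

Let $\phi$ be the principal Dirichlet eigenfunction of $-\lambda\Delta$ in $\mathcal B$, normalized by $\phi(x_0)=\max\phi=1$. Its eigenvalue is $\lambda_{\mathcal B}=C\ell^{-2}$. Put
$$\zeta'=\zeta+\lambda_{\mathcal B},\qquad s_0=(2\zeta'/c_1)^{1/\alpha}|\log\eta|^2,\qquad v=f(t-t_0)\phi(x).$$
If $t-t_0\le s_0/|\log\eta|$, then $v\le\eta\le I$. At later times, $\kappa k*f\ge(\varrho f+2\zeta')f$. Hence $\mathcal Pv\le-\zeta'v<0$ wherever $v>I$, and Lemma 5.1(a) yields $v\le I$.

The claim follows from $s^\alpha e^{-s_0/s}\ge s^\alpha-s_0^\alpha$, which holds because $1-e^{-z}\le z^\alpha$. ∎

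We next show that, near the first zero of $a$, the loss of susceptibles is nearly proportional to $I$.

**Lemma 5.4.** *Let $T_*\ge0$ satisfy $a(T_*)=0$ and $a>0$ on $[0,T_*)$, and put $\rho=m_2/m_1(T_*)$. For every $\varepsilon>0$ there are $\delta,\xi,C>0$ such that*
$$|\sigma-\rho I|\le\varepsilon I+Ce^{-\xi\langle x\rangle}\quad\text{for }0\le t\le T_*+\delta.$$

*Proof.* For a constant $\rho'$, let $w=\sigma-\rho'I$. By (4.3),
$$(m_1-\lambda\Delta)w-\kappa k*w=QI+(1-\rho')\kappa EI_0,\tag{5.1}$$
where
$$Q=(1-\rho')\beta S+\rho'(m_2-m_1)=m_2-\rho'm_1-(1-\rho')(a+\beta\sigma).$$

First take $\rho'=\rho_0>0$ small. Substitute $S=\bar S-\rho_0I-w$ in the first expression for $Q$, and move the term $(1-\rho_0)\beta Iw$ to the left of (5.1). On $[0,T_*+1]$ the remaining right side is nonnegative, because $\min\bar S>0$ and $I\le\bar N$. Lemma 4.1 gives $\sigma\ge\rho_0I$ there.

Let $\varepsilon_1>0$. Apply Lemma 5.2 with
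$$\varrho=\beta\rho_0,\qquad t_0=(T_*-\delta)_+,\qquad\ell=\langle x\rangle/2,\qquad\zeta=\max_{[t_0,T_*+\delta]}|a|,$$
using (4.5) for the times before $t_0$, if there are any. For $\delta$ small, we find that $I\le\varepsilon_1$ when $t\le T_*+\delta$ and $\langle x\rangle$ is large. Lemma 4.1, applied to the first equation of (4.3), then gives a radius $R_1$ such that
$$\sigma\le C\varepsilon_1\quad\text{for }t\le T_*+\delta,\ \langle x\rangle\ge R_1,$$
where $C$ does not depend on $\varepsilon_1$.

Finally take $\rho'=\rho\pm\varepsilon$. If $\varepsilon_1$ and $\delta$ are small, the second expression for $Q$ shows that $\pm Q\le0$ on $\{|t-T_*|\le\delta,\ \langle x\rangle\ge R_1\}$. On the rest of $\{t\le T_*+\delta\}$, (4.5) and the bound $I\le\bar N$ give $|Q|I\le Ce^{-\xi\langle x\rangle}$ for some small $\xi>0$. Lemma 4.1, applied to $\pm w$, completes the proof. ∎

## 6. Invasion in finite time

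**Theorem 6.1.** *Assume (H1)–(H3). Let $T_*\in(0,\infty)$ be such that $a>0$ on $[0,T_*)$, $a(T_*)=0$, and $a$ is differentiable at $T_*$ with $a'(T_*)=-b<0$. Put*
$$p=\frac{2\alpha}{2-\alpha},\qquad K=p\Big(1+\frac2\alpha\Big)^{1/2}\Big(1+\frac\alpha2\Big)^{1/\alpha}\Big(\frac\lambda b\Big)^{1/2}\Big(\frac{\kappa\gamma}b\Big)^{1/\alpha},$$
$$A_*=\frac{\kappa\gamma\,\Gamma(1+\alpha)}{\beta\,\Gamma(1+2\alpha)}\cdot\frac{\kappa+d+u(T_*)}{\kappa+d+r},\qquad\theta(x)=\Big(\frac K{|x|}\Big)^p.$$
*The following statements hold, the first two uniformly in $L\ge1$ and $x\in\overline\Omega_L$.*

*(i) For every $\varepsilon>0$ there is $C$ such that $I(t,x)\le\exp(-|x|^{1-p/2}/C)$ whenever $|x|\ge C$ and $t\le T_*-(1+\varepsilon)\theta(x)$.*

*(ii) As $|x|\to\infty$ and $t\to T_*$,*
$$I(t,x)=A_*\big(t-T_*+\theta(x)\big)_+^\alpha+o\big((|t-T_*|+\theta(x))^\alpha\big).$$

*(iii) As $L\to\infty$,*
$$T_L=T_*-(1+o(1))\Big(\frac K{\sqrt n\,L}\Big)^p.$$
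*Moreover, $\inf_{L\ge1}\min_{\overline\Omega_L}I(t,\cdot)>0$ for every $t>T_*$.*

**Remark 2.** Let $\tau=T_*-t>0$. The theorem places the front at distance $K\tau^{-1/p}$ from the corner. For fixed $z\ne0$, and $L$ large enough that the cube contains the point in question, (ii) gives the self-similar limit
$$\tau^{-\alpha}I\big(t,K\tau^{-1/p}z\big)\to A_*(|z|^{-p}-1)_+^\alpha\qquad(\tau\to0).$$
Thus $I$ decays exponentially in space before $T_*$, decays like $A_*(K/|x|)^{p\alpha}$ at $T_*$, and does not decay after $T_*$.

*Proof of Theorem 6.1.* Outside $\overline\Omega_L$ we define $\theta$ with $\langle x\rangle$ in place of $|x|$. For $\tau=T_*-t>0$, introduce the length and time scales
$$\ell(\tau)=\Big(\frac\lambda{b\tau}\Big)^{1/2},\qquad\vartheta(\tau)=\Big(\frac{b\tau}{\kappa\gamma}\Big)^{1/\alpha}.$$
Since $\alpha<1$, the ratio $\tau/\vartheta$ tends to infinity like a negative power of $\tau$. Let
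$$c_0=\min_{0<\xi<1}\xi^{-1}(1-\xi^2)^{-1/\alpha}=\Big(1+\frac2\alpha\Big)^{1/2}\Big(1+\frac\alpha2\Big)^{1/\alpha}.$$
The minimum is attained at $\xi_0$, where $\xi_0^2=\alpha/(2+\alpha)<1/3$. For $c>0$, define on $[0,T_*)$
$$X(t)=\frac c{c_0}K\tau^{-1/p}.$$
Then $X'=c\,\ell/\vartheta$, and $X/\ell\to\infty$ as $\tau\to0$.

**Step 1: ahead of the front.** Choose $c>c_0$ with $(c/c_0)^p<1+\varepsilon$. For a time $t_1$ close to $T_*$, put $\xi(t)=\xi_0/\ell(\tau)$ on $[t_1,T_*)$ and $\xi(t)=\xi(t_1)$ on $[0,t_1]$. The function $\xi$ is nonincreasing. Let
$$w(t,x)=A\sum_je^{-\xi(t)(g_j(x)-X(t))}.$$
Suppose that $\langle x\rangle>X(t)$. Then $g_j(x)>X(t)\ge X(t')$ for all $j$ and all $t'\le t$, so
$$w(t',x)\le e^{-\xi(t)(X(t)-X(t'))}\,w(t,x).\tag{6.1}$$

Fix $c'\in(c_0,c)$. There is $\varepsilon'>0$ such that $X(t)-X(t-s)\ge c's\ell/\vartheta$ for $0\le s\le\varepsilon'\tau$. We split the memory integral at $s=\varepsilon'\tau$ and use (2.1) and (6.1). For $t\ge t_1$ and $\langle x\rangle>X(t)$, this gives
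$$\frac{\kappa\,k*w}{w}\le\kappa\gamma\Big(\frac{\vartheta}{\xi_0c'}\Big)^\alpha+\kappa e^{-\xi_0c'\varepsilon'\tau/\vartheta}=b\tau\big((\xi_0c')^{-\alpha}+o(1)\big).$$
On the other hand,
$$a-\lambda\xi^2=b\tau\big(1-\xi_0^2+o(1)\big)=b\tau\big((\xi_0c_0)^{-\alpha}+o(1)\big).$$
Recall that $\sigma\ge0$ and $\Delta w\le\xi^2w$. We can therefore fix $t_1$, independently of $A$ and $L$, so that $X(t_1)>\sqrt n$ and, with $t_0=0$,
$$\mathcal Pw>0\quad\text{on }\{t>t_1,\ \langle x\rangle>X(t)\}.$$

Since $\xi_0^2<1/3$, we may also require $\lambda\xi(t_1)^2\le\frac12\min_{[0,t_1]}a$. For $A$ large, (4.5) then gives $w\ge I$ when $t\le t_1$, and $I\le\bar N$ gives $w\ge I$ when $\langle x\rangle\le X(t)$. Lemma 5.1(b), applied on compact subintervals of $[0,T_*)$, shows that $I\le w$ everywhere.

Let $t_x=T_*-(1+\varepsilon)\theta(x)$, with $|x|$ large. Then $X(t_x)/|x|$ is a constant less than $1$, and $\xi(t_x)$ is a constant multiple of $|x|^{-p/2}$. For $t\le t_x$, (6.1) gives $I(t,x)\le w(t_x,x)$. Statement (i) now follows from (4.1).

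**Step 2: behind the front.** Let $\varepsilon\in(0,1)$. We claim that there is $C$ such that
$$I(t,x)\ge\langle x\rangle^{-C}\quad\text{if }\langle x\rangle\ge C\text{ and }T_*-(1-\varepsilon)\theta(x)\le t\le T_*+1.\tag{6.2}$$
By symmetry we may take $x\in\overline\Omega_L$. Put $\mathbf e=x/|x|$ and choose $c<c_0$ with $(c/c_0)^p=1-\varepsilon$. Then $X(t_x)=|x|$ at the time $t_x=T_*-(1-\varepsilon)\theta(x)$.

Because $c<c_0$, we have $\xi^2-1+(c\xi)^{-\alpha}>0$ for all $\xi>0$. So Lemma 2.2 applies with $\lambda_0=a_0=1$ and $\chi(s)=s^{\alpha-1}/\Gamma(\alpha)$, the integral being infinite for $\xi\le0$. Let $\psi,M,\eta$ be given by that lemma. For $h\in(0,1]$, set
$$v(t,z)=h\tau^2\psi(y),\qquad y=\frac{z-X(t)\mathbf e}{\ell(\tau)},\qquad t_0\le t\le t_x.$$
Since $\vartheta=o(\tau)$, we have, uniformly for $s\in[0,M]$ and $y\in\operatorname{supp}\psi$,
$$v(t-s\vartheta,z)=h\tau^2\big(\psi(y+cs\mathbf e)+o(1)\big)\qquad(\tau\to0).$$
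Keep only the times in $[t-M\vartheta,t]$ in the memory integral. By (2.1) and the identities $\lambda/\ell^2=\kappa\gamma\vartheta^\alpha=b\tau$, we obtain
$$\mathcal Pv\le h\tau^2\big(\beta\sigma-b\tau(\eta-o(1))\big)\quad\text{where }v>0\text{ and }t-M\vartheta\ge t_0.$$

The point $X(t)\mathbf e$ lies in $\overline\Omega_L$, so $\langle z\rangle\ge X(t)/2>\sqrt n$ on the support of $v$ when $\tau$ is small. At points where $v>I$, Lemma 5.4 gives
$$\sigma\le C\tau^2+Ce^{-\xi X(t)/2}=o(\tau).$$
We can thus fix $t_0$ close to $T_*$, independently of $h$, $x$ and $L$, so that $\mathcal Pv<0$ wherever $v>I$ and $t\ge t_1:=(t_0+T_*)/2$. By (4.6), we can then fix $h$ so that $v\le I$ on $[t_0,t_1]$. Lemma 5.1(a) gives $v\le I$ up to time $t_x$.

For $|x|$ large, $v\ge C^{-1}\theta(x)^2$ on $B_1(x)$ during a time interval of length $C^{-1}\theta(x)^{1/\alpha}$ that ends at $t_x$. Inequality (4.7) now gives (6.2).

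**Step 3: the profile.** Write $\theta=\theta(x)$ and $D=|t-T_*|+\theta$. Fix a small $\varepsilon>0$, and let $\mathcal B=B_{\varepsilon|x|}(x)$. Note that $A_*=\Lambda/(\beta\rho)$, and that $|x|^{-2}=o(\theta)$ because $p<2$.

For the upper bound, put $t_0=T_*-(1+\varepsilon)(1-\varepsilon)^{-p}\theta$. By (i), $I\le\eta$ on $[0,t_0]\times\mathcal B$, where $\eta$ decays faster than every power of $|x|$. This settles the case $t\le t_0$. For $t>t_0$, Lemma 5.4 and the differentiability of $a$ at $T_*$ give
$$a+\beta\sigma\ge\beta(\rho-\varepsilon)I-O(D)\quad\text{on }[t_0,t]\times\mathcal B.$$
By Lemma 5.2, in both cases
$$I(t,x)\le\frac{\Lambda}{\beta(\rho-\varepsilon)}(t-t_0)_+^\alpha+O(D).$$

For the lower bound, put $t_0=T_*-(1-\varepsilon)(1+\varepsilon)^{-p}\theta$. If $t>t_0$, then (6.2) and Lemma 5.4 give
$$I\ge(2|x|)^{-C},\qquad a+\beta\sigma\le\beta(\rho+\varepsilon)I+O(\theta)\quad\text{on }[t_0,t]\times\mathcal B.$$
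By Lemma 5.3,
$$I(t,x)\ge\frac{(1-\varepsilon)\Lambda}{\beta(\rho+\varepsilon)}(t-t_0)_+^\alpha-O\big(\theta|\log\theta|^{2\alpha}\big).$$
This inequality is trivial for $t\le t_0$.

For fixed $\varepsilon$, both error terms are $o(D^\alpha)$. In both bounds, $(t-t_0)_+^\alpha$ differs from $(t-T_*+\theta)_+^\alpha$ by at most $(C\varepsilon\theta)^\alpha$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves (ii).

**Step 4: the covering time.** Let $\theta_L=(K/(\sqrt nL))^p$ be the value of $\theta$ at the far corner. By (i), $T_L\ge T_*-(1+\varepsilon)\theta_L$ for large $L$.

Now take $t=T_*-(1-\varepsilon)\theta_L$. Every $x\in\overline\Omega_L\setminus\{0\}$ satisfies $t-T_*+\theta(x)\ge\varepsilon\theta(x)$ and $D\le2\theta(x)$. By (ii), there is $R_1$ such that, for large $L$,
$$I(t,x)\ge\tfrac12A_*(\varepsilon\theta_L)^\alpha\quad\text{when }|x|\ge R_1.$$
This exceeds $L^{-2}$ for large $L$, since $p\alpha<2$. The points with $|x|\le R_1$ are covered by (4.6). Hence $T_L\le T_*-(1-\varepsilon)\theta_L$.

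Finally, (ii) gives $I\ge\frac12A_*(t-T_*)^\alpha$ for $T_*\le t\le T_*+\delta$ and $|x|\ge R_1$, with suitable $\delta$ and $R_1$. Together with (4.6), this proves the last assertion for $t\le T_*+\delta$. Inequality (4.7) extends it to later times. ∎

## 7. Other regimes

If $a>0$ on $[0,\infty)$, then $T_L\to\infty$ by (4.5). We first treat the opposite situation, in which $a$ is not positive even at $t=0$.

**Theorem 7.1.** *Assume (H1)–(H3).*

*(i) If $a(0)<0$, then $I(0,\cdot)$ has a positive lower bound that depends neither on $L$ nor on $I_0$. In particular, $T_L=0$ for large $L$. Moreover,*
$$\min_{\overline\Omega_L}I(0,\cdot)\ge\frac{|a(0)|}\beta-\frac{(r-u(0))_+}{\kappa+d+r}\,\bar S(0).\tag{7.1}$$

*(ii) If $a(0)=0$ and $a\le0$ near $t=0$, then $T_L\to0$. If $a\equiv0$, then, with $A_*$ computed at $T_*=0$,*
$$\lim_{t\to0^+}\ \limsup_{\langle x\rangle\to\infty}\big|t^{-\alpha}I(t,x)-A_*\big|=0,$$
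*where the upper limit is taken over all $L$ and $x$.*

*Proof.* (i) At $t=0$, (4.3) reads $\sigma=G_1F$ and $I=G_2F$, where $F$ is bounded independently of $L$ and $I_0$. The kernels of $G_1$ and $G_2$ are positive and integrable on $\mathbb R^n$. By dominated convergence, the first is at most $C_\varepsilon$ times the second plus a function of arbitrarily small integral. Hence
$$\sigma\le C_\varepsilon I+\varepsilon\quad\text{for every }\varepsilon>0.\tag{7.2}$$

At a minimum point of $I(0,\cdot)$ we must have $a(0)+\beta\sigma\ge0$. Otherwise, (4.4) would make $I(0,\cdot)$ strictly superharmonic near that point. So $\sigma\ge|a(0)|/\beta$ there, and (7.2) with $\varepsilon=|a(0)|/(2\beta)$ gives the uniform bound. Inequality (7.1) follows from the identity $\sigma=I+(r-u(0))G_2\sigma$ and the bounds $0\le\sigma\le\bar S(0)$.

(ii) We use Lemma 5.4 with $T_*=0$, and then Lemma 5.3 with $t_0=0$ and $\ell=\langle x\rangle/2$. Here $\zeta$ is exponentially small in $\langle x\rangle$, and $|\log\eta|\le C\langle x\rangle$ by (4.6). For small $t$ and large $\langle x\rangle$, we get
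$$I(t,x)\ge\frac{(1-\varepsilon)\Lambda}{\beta(\rho+\varepsilon)}\,t^\alpha-C\langle x\rangle^{2\alpha-2}.$$
Together with (4.6), this gives $T_L\to0$. If $a\equiv0$, Lemma 5.2 gives the matching bound
$$I(t,x)\le\frac{\Lambda}{\beta(\rho-\varepsilon)}\,t^\alpha+C\langle x\rangle^{-2}.$$
Since $\varepsilon$ is arbitrary, the limit follows. ∎

**Corollary 7.2.** *Assume (H1)–(H3), with $\mu>d$, $u=0$ and $R^0=0$. Then $T_L$ has a finite limit as $L\to\infty$, whatever the values of $\alpha\in(0,1)$, $\beta$, $\lambda$ and $S^0$.*

*Proof.* Here
$$\bar S(t)=\bar N(t)=\frac{\kappa S^0}{\kappa+d-\mu}\,E_\alpha\Big(\frac{\gamma(\mu-d)}{\kappa+d-\mu}\,t^\alpha\Big).$$
This function is unbounded and has a positive derivative for $t>0$. Apply Theorem 6.1 if $a(0)>0$, and Theorem 7.1 otherwise. ∎

We now consider a stationary population: $\mu=d$, $u$ is constant, and $uS^0=dR^0$. Then $\bar S\equiv S^0$ and $a$ is constant. The case $a\le0$ is covered by Theorem 7.1, and the usual epidemic condition $\beta S^0>d+r$ reads $a<\kappa$.

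**Theorem 7.3.** *Assume (H1)–(H3). For a stationary population with $0<a<\kappa$,*
$$\lim_{L\to\infty}\frac{\sqrt n\,L}{T_L}=c_*:=\min\Big\{s\,\Big(\frac{\lambda}{a-\kappa\hat k(s)}\Big)^{1/2}:\ s>0,\ \kappa\hat k(s)<a\Big\}\in(0,\infty).$$

*Proof.* The admissible $s$ form an interval $(s_1,\infty)$ with $s_1>0$, and the expression tends to infinity at both ends. Let $s$ be a minimizer and $\xi=s/c_*$, so that $a-\lambda\xi^2=\kappa\hat k(c_*\xi)$.

For $c>c_*$ and $A$ large, the function $w=Ae^{c\xi t}W_\xi$ satisfies $(a-\lambda\Delta)w-\kappa k*w\ge\kappa I_0$. By (4.4) and Lemma 4.1, $I\le w$. Evaluating at the far corner gives $cT_L\ge\sqrt nL-C\log L$ for large $L$.

For the opposite bound, we iterate (4.3). This expresses $\sigma$ and $I$ as space-time convolutions of the bounded function $F$ with the measures
$$\sum_{j\ge0}\kappa^j\,k^{*j}\otimes G_i^{\,j+1},\qquad i=1,2,$$
where $k^{*0}$ is the Dirac mass at $0$. These measures are finite because $m_i>\kappa$, and they have the same null sets. By the Radon–Nikodym theorem, (7.2) holds uniformly in $t\ge0$.

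Let $0<c<c_*$. The hypothesis of Lemma 2.2 holds with $\lambda_0=\lambda$, $a_0=a$ and $\chi=\kappa k$. For $\xi\le0$ it follows from $a<\kappa$, and for $\xi>0$ from the definition of $c_*$. Let $R_1$ exceed the radius of $\operatorname{supp}\psi$ by more than $\sqrt n$. For $x\in\overline\Omega_L$ with $|x|\ge R_1+1$, put
$$v(t,z)=h\,\psi\big(z-(R_1+ct)\,x/|x|\big),\qquad0\le t\le(|x|-R_1)/c.$$
Take $\varepsilon$ small and then $h$ small. By (4.6), $v\le I$ for $t\le M$. At later points where $v>I$, (7.2) gives
$$\mathcal Pv\le h\big(\beta(C_\varepsilon h+\varepsilon)-\eta\big)<0.$$
Hence $v\le I$ by Lemma 5.1(a).

It follows that $\int_0^t\int_{B_1(x)}I\ge1/C$ at $t=\sqrt nL/c$. For $|x|<R_1+1$ the same bound follows from (4.6). By (4.7), at this time $I\ge k(t)/C\ge L^{-1-\alpha}/C$ on $\overline\Omega_L$. This exceeds $L^{-2}$ for large $L$, so $T_L\le\sqrt nL/c$. ∎

## 8. Numerical values

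The uncontrolled experiment of [16] has $n=2$, $\lambda=0.6$, $\mu=0.02$, $d=0.03$, $\beta=0.9$, $r=0.04$, $S^0=50$ and $R^0=0$, with $I_0=7$ on the corner cell. These data satisfy (H1)–(H3) for every $\alpha$, and $\bar S(0)=50\kappa/(\kappa+0.01)$. We find that $a(0)<0$ exactly when $\alpha$ is below a critical order, approximately $0.978$. The table evaluates (7.1) at the two fractional orders used in [16]. No simulation is involved.

| $\alpha$ | $\kappa$ | critical density $m_2/\beta$ | $\bar S(0)$ | lower bound for $\min I(0,\cdot)$ |
|---|---|---|---|---|
| 0.95 | 19.42 | 21.66 | 49.97 | 28.2 |
| 0.90 | 9.42 | 10.55 | 49.95 | 39.1 |

At both orders, more than half of the population is infected at every point from the start, whatever the size of the square. The slower fronts reported in [16] for the uncontrolled problem are therefore not a property of the solution of (3.1). Requiring the solution to attain its initial data does not restore them: these data violate the compatibility condition of [6], so no such solution exists.

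## 9. Conclusion

We determined the time that an infection needs to cover a large cube in the ABC reaction-diffusion SIR model, under (H1)–(H3) and with equal diffusion coefficients. The bounded kernel creates a critical density $(\kappa+d+r)/\beta$ of susceptibles. A stationary population between the epidemic threshold and this density is invaded at finite speed, and a population above it is invaded at once. When the density crosses the critical value transversally at time $T_*$, the front lies at distance $K(T_*-t)^{-(2-\alpha)/(2\alpha)}$, so every sufficiently large cube is covered before $T_*$. The sign of $\kappa+d+r-\beta\bar S$ should therefore be checked before the model is used to describe geographic spread.

Our proofs use equal diffusion coefficients and uniform vaccination through the identities (4.3) and (5.1). They do not cover unequal coefficients or space-dependent controls, and they do not give the rate when $a$ touches zero tangentially at a positive time.
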